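\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corr}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}

\title{Reliability Determines Fork-Join Download Time from Coded Storage, up to a Constant Factor in Disk Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed to download a file from coded storage in the fork-join model. Requests arrive as a Poisson process, each is queued at all $n$ disks and served in order, and its unfinished reads are cancelled at no cost once the file can be decoded. The code is arbitrary. Read times are independent, apart from an additive term shared by the reads of one request. Their distributions are arbitrary and may differ between disks. We give a formula of Pollaczek-Khinchin type that is an upper bound on the mean download time, and that becomes a lower bound when it is evaluated for disks $25$ times faster. We also determine the stability threshold within a factor of $7$. The code enters the formula only through its probability of losing the file under independent disk failures. Hence, with identical disks and equal block sizes, a code that is at least as reliable as another at every failure probability is also at least as fast, up to the factor $25$ in disk speed. As an application we treat $(n,k)$ MDS codes with independent Pareto read times of index $\alpha>1$, at a fixed per-disk load below one. If $d=n-k+1>2/\alpha$, the mean download time is of order $(n/d)^{d/(\alpha d-1)}$ block read times.
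\end{abstract}

\section{Introduction}

Erasure codes serve two purposes in a storage system. They keep a file recoverable when some disks fail, and they let a user finish a download while some disks are still slow to answer. The first benefit is easy to quantify. If disks fail independently, the probability of losing the file is a polynomial in the failure probabilities, and coding theorists have long designed codes to make it small.

The second benefit is harder to quantify, because requests compete for the disks. Joshi, Liu and Soljanin \cite{JLS} introduced the $(n,k)$ fork-join system to capture this competition. A request joins a queue at each of $n$ disks, leaves when $k$ of them have served it, and cancels its other reads. Common arrivals and cancellations make the $n$ queues strongly dependent. For general read-time distributions, the known upper and lower bounds on the download time can be very far apart, and they do not give even the order of magnitude of the largest sustainable request rate.

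We show that in this model the second benefit can be computed from the first, up to an absolute constant factor in the speed of the disks. One solves a queueing problem for each disk alone, and substitutes the answers into the loss probability of the code.

\subsection{Previous Work}

Fork-join queues without redundancy have a long history \cite{NT,BMS}. For $k<n$, the upper bound in \cite{JLS} comes from the split-merge system, in which no disk starts a request until the previous request has left. The lower bound in \cite{JLS} needs exponential read times. That paper points out that its proof does not carry over to other distributions, and it examines Pareto read times by simulation. A lower bound for general distributions was given in \cite{JSW}. Its waiting term is that of a queue whose service time is the fastest of the $n$ reads. A second upper bound is obtained by ignoring cancellation \cite{FJ,WLSZ}, but it requires the disks to be stable on their own. Remark~\ref{rem:gap} gives an example in which the split-merge bound, the bound without cancellation and the bound of \cite{JSW} all miss the stability threshold by unbounded factors. The monograph \cite{AL} surveys the area.

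More is known when read times are exponential. Tandem-queue bounds for maximum distance separable (MDS) and repetition codes appear in \cite{BPC}, codes with availability are analyzed in \cite{AKSS}, and stability with unequal disks is studied in \cite{GIP}. For general read times, the saturation rule \cite{BF} expresses the stability threshold as a subadditive limit but does not evaluate it. Raaijmakers, Borst and Boxma \cite{RBB} find the tail index of the response time for regularly varying read times and fixed $n$. They assume that the split-merge system is stable, and note that the true stability condition is unknown. Large heavy-tailed systems without redundancy are treated in \cite{SVZ}.

\subsection{Our Contributions}

Our setting is that of Definition~\ref{def:system}. Arrivals are Poisson, every request goes to every disk, service is first-come first-serve, and reads are cancelled when the file can be decoded. Read times are independent, except for an additive term common to one request. We define a function $\Psi$ from the loss probability of the code and one random walk per disk. We then prove that the mean response time at arrival rate $\lambda$ satisfies
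\begin{equation}\label{eq:main}
\tfrac1{25}\,\Psi(\lambda/25)\;\le\;T(\lambda)\;\le\;\Psi(\lambda).
\end{equation}
The left side is the right side evaluated for disks that are $25$ times faster. There is no condition on the code, on its length, or on the moments or shape of the distributions. To our knowledge, no bounds matching in this sense were known even for MDS codes on identical disks.

The upper bound contains the split-merge bound as a special case. The lower bound rests on a variance inequality that does not depend on $n$ or on the code (Lemma~\ref{lem:var}). Since \eqref{eq:main} compares different disk speeds, it need not give $T(\lambda)$ within a constant factor at one fixed $\lambda$. In particular, $\Psi$ can be infinite at stable rates within a factor of $7$ of the threshold.

Section~\ref{sec:prelim} introduces the loss probability and the single-disk queue. Section~\ref{sec:fj} proves \eqref{eq:main}, locates the stability threshold, and compares codes by reliability and by speed. Section~\ref{sec:pareto} evaluates the bounds for Pareto read times. Section~\ref{sec:concl} discusses consequences and open questions.

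\section{Preliminary Concepts}\label{sec:prelim}

We write $x^+=\max(x,0)$. Scalar operations and inequalities are applied to vectors coordinatewise.

\subsection{Codes and Their Reliability}

A file is encoded into $n$ blocks, one per disk. A set of disks is a \emph{recovery set} if its blocks determine the file. We use only that supersets of recovery sets are recovery sets, that the full set is one, and that the empty set is not. For an $(n,k)$ MDS code, the recovery sets are those with at least $k$ disks.

If block $i$ is delivered at time $x_i$, the file can be decoded at time
\[
f(x)=\min_{R\text{ a recovery set}}\ \max_{i\in R}x_i .
\]
For an MDS code this is the $k^{th}$ order statistic. The function $f$ is continuous and nondecreasing, and
\begin{equation}\label{eq:commute}
f(\varphi(x_1),\dots,\varphi(x_n))=\varphi(f(x))\qquad\text{for every nondecreasing }\varphi:\mathbb R\to\mathbb R .
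\end{equation}
In particular, $f(x+c)=f(x)+c$ and $f(x^+)=f(x)^+$.

Suppose that disk $i$ fails with probability $p_i$, independently of the others. The \emph{loss probability} $P(p_1,\dots,p_n)$ is the probability that the surviving disks do not form a recovery set. We write $P(p)$ when all $p_i$ equal $p$. The function $P$ is nondecreasing, is affine in each argument, and agrees with $f$ on $\{0,1\}^n$. By \eqref{eq:commute}, independent random variables $Z_1,\dots,Z_n$ satisfy
\begin{equation}\label{eq:loss}
\Pr(f(Z)>x)=P\bigl(\Pr(Z_1>x),\dots,\Pr(Z_n>x)\bigr).
\end{equation}
These are standard facts about coherent systems \cite{BP}. They settle the download time of a request that finds the system empty.

\subsection{A Single Disk with Deadlines}\label{subsec:disk}

Fix $0\le w\le t<\infty$. Consider one disk that receives a task every $w$ time units, serves the tasks in order, and drops any task that is unfinished $t$ time units after its arrival. The service times $X_j$, $j\in\mathbb Z$, are i.i.d.\ and nonnegative. This is the classical finite dam, or queue with bounded sojourn time \cite{Daley}.

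The \emph{slack} $S_j$ is the time left until the deadline of task $j$ when its service begins. It obeys
\begin{equation}\label{eq:slack}
S_{j+1}=\min\bigl(t,\ (S_j-X_j)^++w\bigr).
\end{equation}
If we start from $S_{-N}=t$, each $S_j$ decreases as $N$ grows. From now on $S_j$ denotes the limit. It is a stationary solution of \eqref{eq:slack}, lies in $[w,t]$, and is a function of $X_{j-1},X_{j-2},\dots$. Dropping the index, we write
\[
Z=(X-S)^+,\qquad q(x)=\Pr(Z>x)\quad(x\ge0)
\]
for the work left undone at the deadline and for its tail. The next lemma is an instance of the duality between reflecting and absorbing barriers \cite{Siegmund}.

\begin{lem}[Ruin Formula]\label{lem:ruin}
The number $q(x)$ is the probability that the random walk
\[
X_1+\dots+X_m-(m-1)w-x,\qquad m=1,2,\dots,
\]
enters $(t,\infty)$ before it enters $(-\infty,w]$.
\end{lem}

\begin{proof}
The event $Z_0>x$ is the event $S_0<X_0-x$. The statement $S_j<y$ is true if $y>t$ and false if $y\le w$. For $w<y\le t$, by \eqref{eq:slack}, it is equivalent to $S_{j-1}<y+X_{j-1}-w$. Apply this repeatedly to the sequence started from $S_{-N}=t$. For that sequence, $S_0<X_0-x$ holds exactly when the walk built from $X_0,X_{-1},\dots$ first leaves $(w,t]$ upward, within $N+1$ steps. Now let $N\to\infty$.
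\end{proof}

We also need to know that the slack is a poor predictor of the event $Z>x$ for most $x$. Put $p(s,x)=\Pr(X>s+x)$, so that $q(x)=\E[p(S,x)]$.

\begin{lem}[Influence of the Slack]\label{lem:one}
With the convention $0/0=0$,
\[
\int_0^\infty\frac{\Var[p(S,x)]}{q(x)(1-q(x))}\,dx\le w .
\]
\end{lem}

\begin{proof}
Let $\pi=\Pr(X\le S)$. If $\pi=0$, then $S=w$ almost surely and the integral vanishes. So assume $\pi>0$, and note that $1-q(x)\ge\pi$. Since $S\ge w$, we have $p(S,x)\le p(w,x)$, and therefore $\Var[p(S,x)]\le q(x)\bigl(p(w,x)-q(x)\bigr)$. The integral is thus at most
\[
\frac1\pi\int_0^\infty\Pr(w+x<X\le S+x)\,dx=\frac{\E[\min(X,S)]-\E[\min(X,w)]}{\pi}.
\]
By \eqref{eq:slack}, $S_{j+1}\le S_j-\min(X_j,S_j)+w$. Taking expectations and using stationarity gives
\begin{equation}\label{eq:work}
\E[\min(X,S)]\le w .
\end{equation}
Also $\E[\min(X,w)]\ge w\Pr(X>S)=w(1-\pi)$. Hence the numerator is at most $w\pi$.
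\end{proof}

\section{The Coded Fork-join System}\label{sec:fj}

Section~\ref{subsec:model} defines the system and the function $\Psi$. Section~\ref{subsec:bounds} proves the two bounds, and Section~\ref{subsec:rel} uses them to compare codes.

\subsection{System Model}\label{subsec:model}

\begin{defn}[Coded Fork-join System]\label{def:system}
Jobs (download requests) arrive as a Poisson process of rate $\lambda$. Each job places one task in the first-come first-serve queue of each of the $n$ disks. The task of job $j$ at disk $i$ needs service time $Y_j+X_{ij}$. The variables $Y_j$ and $X_{ij}$ are finite, nonnegative, mutually independent, and independent of the arrivals. Their distributions do not depend on $j$, but that of $X_{ij}$ may depend on $i$. A job leaves when the disks that have finished its tasks form a recovery set. Its other tasks are removed at that moment.
\end{defn}

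With an MDS code, identical disks and $Y_j=0$, this is the $(n,k)$ system of \cite{JLS}. The term $Y_j$ covers the model of correlated service times in the same paper. We write $X_j=(X_{1j},\dots,X_{nj})$, and similarly for other vectors. A job that finds the system empty needs time
\[
V=Y+f(X).
\]
We exclude the trivial case in which $V=0$ almost surely.

Let $A_j$ be the arrival time of job $j$. The gaps $\tau_j=A_{j+1}-A_j$ are exponential with mean $a=1/\lambda$. Let $\sigma_{ij}$ be the time at which disk $i$ turns to job $j$, and let $D_j$ be the departure time of the job. Then
\begin{equation}\label{eq:dyn}
D_j=Y_j+f(\sigma_j+X_j),\qquad
\sigma_{i,j+1}=\max\bigl(A_{j+1},\ \min(\sigma_{ij}+Y_j+X_{ij},\,D_j)\bigr).
\end{equation}
Indeed, \eqref{eq:commute} gives
\begin{equation}\label{eq:order}
\sigma_{ij}\le\max(A_j,D_{j-1})=f(\sigma_j)\le D_j ,
\end{equation}
so jobs leave in order, and every task reaches its disk by the time its job leaves. The response time of job $j$ is $T_j=D_j-A_j$.

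We construct the steady state as in Loynes \cite{Loynes}. Index the jobs by $\mathbb Z$ and let job $-N$ find the system empty. Since \eqref{eq:dyn} is monotone, all $\sigma_{ij}$ and $T_j$ increase with $N$. The system is \emph{stable} if the limit $T_0$ is almost surely finite. In that case the limits satisfy \eqref{eq:dyn}, and $(\sigma_j-A_j,T_j)$ is a stationary ergodic sequence. The \emph{mean response time} is $T(\lambda)=\E[T_0]\in(0,\infty]$. By monotone convergence, it is also the limit of $\E[T_j]$ in a system that starts empty. The \emph{stability threshold} $\lambda^*$ is the supremum of the stable rates, and is $0$ if there are none.

Making the disks $c$ times faster means dividing all service times by $c$. By a change of time unit, this turns $T(\lambda)$ into $T(\lambda/c)/c$.

For $0\le w\le t<\infty$, let $S_{ij}$, $Z_{ij}$, $p_i$ and $q_i$ be the quantities of Section~\ref{subsec:disk} for the sequence $(X_{ij})_{j\in\mathbb Z}$. These $n$ single-disk queues are independent. We call $\xi_j=Y_j+f(Z_j)$ the \emph{stall} of job $j$, and note that $\xi\le V$. Its two terms are independent, and by \eqref{eq:loss},
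\begin{equation}\label{eq:stall}
\Pr(f(Z)>x)=P\bigl(q_1(x),\dots,q_n(x)\bigr),\qquad x\ge0 .
\end{equation}
Define
\begin{equation}\label{eq:Psi}
\Psi(\lambda)=\inf\left\{t+\E[\xi]+\frac{t+\frac\lambda2\,\E[(w+\xi)^2]}{1-\lambda(w+\E[\xi])}\right\}.
\end{equation}
The infimum is over all $0\le w\le t<\infty$ with $\lambda(w+\E[\xi])<1$, and it is infinite if there is no such pair. By \eqref{eq:stall}, $\Psi$ depends on the code only through $P$.

\subsection{Bounds on the Mean Response Time}\label{subsec:bounds}

\begin{thm}[Upper Bound on Mean Response Time]\label{thm:upper}
A coded fork-join system is stable if $\lambda(w+\E[\xi])<1$ for some $0\le w\le t<\infty$. Moreover, $T(\lambda)\le\Psi(\lambda)$ for every $\lambda>0$.
\end{thm}

\begin{proof}
Fix a pair $(t,w)$ with $\lambda(w+\E[\xi])<1$, and let job $1$ find the system empty. We compare with a paced system that releases jobs at least $w$ apart and gives each a deadline $t$ after its release. Whenever a job cannot be decoded on time, all deadlines are postponed.

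\emph{Step 1: reduction to one queue.} Put $s_{i1}=t$ and $W_1=0$, and define
\begin{gather}
\eta_j=f(X_j-s_j)^+,\qquad s_{i,j+1}=\min\bigl(t,\ (s_{ij}+\eta_j-X_{ij})^++w\bigr),\label{eq:paced}\\
W_{j+1}=(W_j+w+Y_j+\eta_j-\tau_j)^+ .\nonumber
\end{gather}
Comparing \eqref{eq:paced} with \eqref{eq:slack} gives $s_j\ge S_j$ by induction. Hence $Y_j+\eta_j\le\xi_j$.

Let $b_j=A_j+W_j+t$, so that $b_{j+1}=\max(A_{j+1}+t,\ b_j+w+Y_j+\eta_j)$. We claim that $\sigma_j\le b_j-s_j$. This is an equality for $j=1$. If it holds for $j$, then $D_j\le b_j+Y_j+\eta_j$, and
\[
\min(\sigma_{ij}+Y_j+X_{ij},\,D_j)\le b_j+Y_j+\eta_j-(s_{ij}+\eta_j-X_{ij})^+\le b_{j+1}-s_{i,j+1}.
\]
Also $A_{j+1}\le b_{j+1}-t\le b_{j+1}-s_{i,j+1}$. This proves the claim, and with it
\begin{equation}\label{eq:TW}
T_j\le t+W_j+\xi_j .
\end{equation}
Now $W_j$ is at most the waiting time in a single-server queue with the stationary ergodic service times $w+\xi_j$. Their mean is less than $a$, so the $W_j$ are tight \cite{Loynes}, and the system is stable. For the rest of the proof we may assume $\E[\xi^2]<\infty$.

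\emph{Step 2: correcting for dependence between jobs.} For $s\in[0,t]^n$, let $H_m(s)$ be the mean of $\eta_1+\dots+\eta_m$ when \eqref{eq:paced} starts from $s_1=s$. It is finite because $\eta_j\le f(X_j)\le\xi_j+t$. We show that
\begin{equation}\label{eq:lip}
\delta\ge0\ \text{ and }\ s'\le s+\delta\quad\Longrightarrow\quad H_m(s)\le H_m(s')+\delta .
\end{equation}
Run \eqref{eq:paced} from $s$ and from $s'$ with the same service times. Put $\delta_1=\delta$ and $\delta_{j+1}=\delta_j+\eta'_j-\eta_j$. Suppose that $\delta_j\ge0$ and $s'_j\le s_j+\delta_j$. Then $\eta_j\le\eta'_j+\delta_j$, so $\delta_{j+1}\ge0$. Moreover $s'_j+\eta'_j\le s_j+\eta_j+\delta_{j+1}$, so $s'_{j+1}\le s_{j+1}+\delta_{j+1}$. By induction $\delta_{m+1}\ge0$, which gives \eqref{eq:lip}.

Choose an integer $M$ so large that $c=w+\E[\xi]+t/M<a$. With $\mathbf t=(t,\dots,t)$, define
\[
h(s)=\frac1M\sum_{m=0}^{M-1}\bigl(H_m(s)-H_m(\mathbf t)\bigr),\qquad
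U_j=w+Y_j+\eta_j+h(s_{j+1})-h(s_j).
\]
By \eqref{eq:lip}, $0\le h\le t$. Since $s_{j+1}\le s_j+\eta_j+w$, \eqref{eq:lip} also gives $U_j\ge0$. Thus $0\le U_j\le w+\xi_j+t$, and consequently
\begin{equation}\label{eq:U2}
U_j^2-2tU_j\le\bigl((U_j-t)^+\bigr)^2\le(w+\xi_j)^2 .
\end{equation}
Let $\mathcal F_j$ be generated by $(\tau_l,Y_l,X_l)_{l<j}$. The Markov property gives $\E[\eta_j+H_m(s_{j+1})\mid\mathcal F_j]=H_{m+1}(s_j)$. The sum over $m$ then telescopes, and
\begin{equation}\label{eq:U1}
\E[U_j\mid\mathcal F_j]=w+\E[Y]+\frac{H_M(s_j)}M\le w+\E[Y]+\frac{H_M(\mathbf t)+t}M\le c .
\end{equation}
The last step uses $H_M(\mathbf t)\le M\,\E[f(Z)]$, which follows from Step 1.

\emph{Step 3: quadratic drift.} Let $\Lambda_j=W_j+h(s_j)$ and $I_j=(\tau_j-W_j-w-Y_j-\eta_j)^+$. Then
\begin{equation}\label{eq:Lam}
\Lambda_{j+1}-I_j=\Lambda_j+U_j-\tau_j .
\end{equation}
If $I_j>0$ then $W_{j+1}=0$, so $\Lambda_{j+1}I_j\le tI_j$. The gap $\tau_j$ is exponential and independent of $(\mathcal F_j,Y_j,X_j)$, so $\E[I_j^2]=2a\,\E[I_j]$. Square \eqref{eq:Lam}, take expectations, and use \eqref{eq:U2} and \eqref{eq:U1}. This gives
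\[
2(a-c)\E[\Lambda_j]\le\E[\Lambda_j^2]-\E[\Lambda_{j+1}^2]+\E[(w+\xi)^2]+2(t-a)\E[U_j+I_j]+2a^2 .
\]
By \eqref{eq:Lam}, $\E[U_j+I_j]=a+\E[\Lambda_{j+1}-\Lambda_j]$. So the right side equals
\[
\E[(w+\xi)^2]+2ta+\E[(\Lambda_j+a-t)^2]-\E[(\Lambda_{j+1}+a-t)^2].
\]
Averaging over $j$ and using $W_j\le\Lambda_j$, we obtain
\[
\limsup_{N\to\infty}\frac1N\sum_{j=1}^N\E[W_j]\le\frac{t+\frac\lambda2\E[(w+\xi)^2]}{1-\lambda c}.
\]
Let $M\to\infty$, insert the result in \eqref{eq:TW}, and take the infimum over $(t,w)$.
\end{proof}

Step 3 follows Kingman's argument for a single queue \cite{Kingman}. Adding a relative value function such as $h$ is a known way to handle modulated service; see, e.g., \cite{GHHS}. The specific point here is that $h\le t$ for every $n$ and every code.

\begin{rem}
For $t=w=0$ we have $\xi=V$, and the expression in \eqref{eq:Psi} becomes
\begin{equation}\label{eq:sm}
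\E[V]+\frac{\lambda\E[V^2]}{2(1-\lambda\E[V])}.
\end{equation}
This is the split-merge bound of \cite{JLS}, which is exact for replication ($k=1$).
\end{rem}

For the lower bound we will show that, for most jobs, no real disk is further ahead than the corresponding single-disk queue. This would be of no use if $\E[\xi]$ came mostly from the remaining jobs. The next lemma rules that out. Its proof was suggested by the tensorization of maximal correlation \cite{Wits}.

\begin{lem}[Variance of the Predicted Stall]\label{lem:var}
Let $S=(S_1,\dots,S_n)$ be the vector of slacks seen by one job. If $\E[\xi]<\infty$, then
\[
\Var\bigl[\E[\xi\mid S]\bigr]\le w\,\E[\xi].
\]
\end{lem}

\begin{proof}
Fix $x\ge0$. Put $B_i=\ind\{Z_i>x\}$ and $q_i=q_i(x)$, and let
\[
J_i(x)=P(B_1,\dots,B_{i-1},1,q_{i+1},\dots,q_n)-P(B_1,\dots,B_{i-1},0,q_{i+1},\dots,q_n).
\]
Since $P$ is affine in each argument and $P(B)=\ind\{f(Z)>x\}$,
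\begin{equation}\label{eq:doob}
\ind\{f(Z)>x\}-\Pr(f(Z)>x)=\sum_{i=1}^n(B_i-q_i)J_i(x).
\end{equation}
The terms on the right are orthogonal. Taking variances gives
\begin{equation}\label{eq:parseval}
\sum_{i=1}^nq_i(1-q_i)\,\E[J_i(x)^2]\le\Pr(f(Z)>x).
\end{equation}

Given $S$, the $B_i$ are independent with means $p_i(S_i,x)$, and $\bar J_i(x)=\E[J_i(x)\mid S]$ depends only on $S_1,\dots,S_{i-1}$. Condition \eqref{eq:doob} on $S$ and integrate over $x$. As $Y$ is independent of $S$, this gives
\[
\E[\xi\mid S]-\E[\xi]=\sum_{i=1}^n\Delta_i,\qquad
\Delta_i=\int_0^\infty\bigl(p_i(S_i,x)-q_i(x)\bigr)\bar J_i(x)\,dx .
\]
When $q_i(x)\in\{0,1\}$ the integrand vanishes almost surely, so we omit those $x$. By the Cauchy-Schwarz inequality,
\[
\Delta_i^2\le\int\frac{(p_i(S_i,x)-q_i(x))^2}{q_i(x)(1-q_i(x))}\,dx\ \cdot\int q_i(x)(1-q_i(x))\,\bar J_i(x)^2\,dx .
\]
The two factors are independent. The first has mean at most $w$ by Lemma~\ref{lem:one}. By Jensen's inequality and \eqref{eq:parseval}, the means of the second factors sum over $i$ to at most $\E[f(Z)]\le\E[\xi]$. Hence the integrals defining $\Delta_i$ converge absolutely, and $\sum_i\E[\Delta_i^2]\le w\,\E[\xi]$. Finally, $\Delta_i$ is a function of $S_1,\dots,S_i$ with mean zero given $S_1,\dots,S_{i-1}$. So the $\Delta_i$ are orthogonal, and the lemma follows.
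\end{proof}

Consider now a stable system in steady state. Split the response time as $T_j=Q_j+G_j$, where $Q_j=(D_{j-1}-A_j)^+$ is the time until job $j$ becomes the oldest job present. At that moment disk $i$ has a \emph{lead} $L_{ij}=A_j+Q_j-\sigma_{ij}$. By \eqref{eq:order}, $0\le L_{ij}\le Q_j$ and $f(X_j-L_j)\ge f(-L_j)=0$. In these variables, \eqref{eq:dyn} reads
\begin{equation}\label{eq:rel}
\begin{gathered}
G_j=Y_j+f(X_j-L_j)^+,\qquad Q_{j+1}=(Q_j+G_j-\tau_j)^+,\\
L_{i,j+1}=\min\bigl(Q_{j+1},\ (L_{ij}+G_j-Y_j-X_{ij})^+\bigr).
\end{gathered}
\end{equation}
The triple $(Q_j,L_j,S_j)$ is stationary and is a function of $(\tau_l,Y_l,X_l)_{l<j}$. It is therefore independent of $(Y_j,X_j)$. Also $T_j\ge V_j=Y_j+f(X_j)$.

\begin{lem}[Stability Forces Short Stalls]\label{lem:conv}
Suppose that the system is stable, and let $g=\E[G_0]$. Then $0<g\le a$ and $\E[V]<\infty$. If $0<w\le t<\infty$ and $g/w+\Pr(Q_0>t)\le\beta\le1/2$, then
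\begin{equation}\label{eq:conv}
(1-\beta)\,\E[\xi]-\sqrt{\beta(1-\beta)\,w\,\E[\xi]}\le g .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:rel}, $\sum_{j=1}^N(G_j-\tau_j)\le Q_{N+1}$. Since $Q_{N+1}/N\to0$ in probability, the ergodic theorem gives $g\le a$. If $g=0$, then $Q_{j+1}=(Q_j-\tau_j)^+$, and stationarity forces $Q_0=T_0=V_0=0$, a case we have excluded. Next, $G_0\ge(V_0-Q_0)^+$, where $Q_0$ is finite and independent of $V_0$. Hence $\E[\xi]\le\E[V]<\infty$.

Call job $j$ \emph{good} if $L_j\le S_j$. To bound the probability that a job is not good, define
\[
e_1=Q_1,\qquad e_{j+1}=\max\bigl(e_j+G_j-w,\ Q_{j+1}-t,\ 0\bigr).
\]
We claim that $L_j\le S_j+e_j$ for $j\ge1$. This is clear for $j=1$. If it holds for $j$, then
\[
(L_{ij}+G_j-Y_j-X_{ij})^+\le(S_{ij}-X_{ij})^++e_j+G_j\le(S_{ij}-X_{ij})^++w+e_{j+1}.
\]
Also $Q_{j+1}\le t+e_{j+1}$. The claim for $j+1$ now follows from \eqref{eq:rel} and \eqref{eq:slack}. In particular, job $j$ is good whenever $e_j=0$.

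Since $Q_j-t\le e_j$, we have $Q_{j+1}-t\le e_j+G_j$. It follows that
\[
e_{j+1}\le e_j+G_j-w\,\ind\{e_{j+1}>0,\ Q_{j+1}\le t\}.
\]
Sum this over $1\le j\le N$. The number of jobs $j\in\{2,\dots,N+1\}$ that are not good and have $Q_j\le t$ is then at most $\min(N,Q_1/w)+\sum_{j=1}^NG_j/w$. Take expectations, divide by $N$, and let $N\to\infty$. By stationarity,
\[
\Pr(\text{job $0$ is not good})\le g/w+\Pr(Q_0>t)\le\beta .
\]

Let $\chi$ be the indicator that job $0$ is good. By \eqref{eq:rel}, $G_0\ge\xi_0$ when $\chi=1$. Since $(Y_0,X_0)$ is independent of $(L_0,S_0)$,
\[
g\ge\E[\chi\,\xi_0]=\E\bigl[\chi\,\E[\xi_0\mid S_0]\bigr]\ge\E[\chi]\,\E[\xi]-\sqrt{\Var[\chi]\,\Var\bigl[\E[\xi_0\mid S_0]\bigr]}.
\]
Here $\E[\chi]\ge1-\beta$ and $\Var[\chi]\le\beta(1-\beta)$. Lemma~\ref{lem:var} completes the proof.
\end{proof}

\begin{thm}[Lower Bound on Mean Response Time]\label{thm:lower}
Every coded fork-join system satisfies $T(\lambda)\ge\frac1{25}\Psi(\lambda/25)$ for every $\lambda>0$.
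\end{thm}

\begin{proof}
We may assume that $T=T(\lambda)$ is finite. Then the system is stable and $g\le\min(a,T)$. Choose $w=6g$ and $t=6T$. Markov's inequality gives $\Pr(Q_0>t)\le1/6$, so Lemma~\ref{lem:conv} applies with $\beta=1/3$. For $y=\E[\xi]/g$ it states that $2y/3-\sqrt{4y/3}\le1$. The left side exceeds $1$ for all $y\ge6$. Hence
\[
\E[\xi]\le6g .
\]

We next bound the second moment. Let $\varphi(u)=\min(u,M)^2$ for some $M>0$. For $u\ge0$, integration by parts gives
\[
\varphi(u)=\int_0^u\lambda e^{-\lambda z}\bigl(\varphi(u-z)+a\varphi'(u-z)\bigr)dz
\le\E\bigl[\varphi((u-\tau_0)^+)+2a(u-\tau_0)^+\bigr].
\]
Take $u=T_0$, which is independent of $\tau_0$. Since $(T_0-\tau_0)^+=Q_1$ has the same distribution as $Q_0$, we get $\E[\varphi(T_0)-\varphi(Q_0)]\le2aT$. The variable $\varphi(T_0)-\varphi(Q_0)$ is nonnegative, and it is at least $(\varphi(V_0)-t^2)^+$ when $Q_0\le t$. That event has probability at least $5/6$ and is independent of $V_0$. Letting $M\to\infty$, we obtain
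\begin{equation}\label{eq:second}
\E\bigl[(V^2-36T^2)^+\bigr]\le\tfrac{12}5\,aT\le3aT .
\end{equation}
Since $\xi\le V$, we have $\xi^2\le t\xi+(V^2-t^2)^+$, and so $\E[\xi^2]\le39aT$. Using $g^2\le aT$,
\[
\E[(w+\xi)^2]\le36g^2+72g^2+39aT\le147aT .
\]

Finally, $\E[\xi]\le\E[V]\le T$ and $(\lambda/25)(w+\E[\xi])\le12/25$. Substituting in \eqref{eq:Psi},
\[
\Psi(\lambda/25)\le6T+T+\frac{25}{13}\Bigl(6+\frac{147}{50}\Bigr)T<25\,T .\qedhere
\]
\end{proof}

\begin{corr}[Stability Threshold]\label{cor:stab}
Let $v$ be the infimum of $w+\E[\xi]$ over $0\le w\le t<\infty$. Every coded fork-join system satisfies $1/v\le\lambda^*\le7/v$.
\end{corr}

\begin{proof}
The first inequality is part of Theorem~\ref{thm:upper}. For the second, suppose that the system is stable at rate $\lambda$, and take $w=3g$. For large $t$, Lemma~\ref{lem:conv} applies with $\beta$ arbitrarily close to $1/3$. With $y=\E[\xi]/g$ it gives $(1-\beta)y-\sqrt{3\beta(1-\beta)y}\le1$. The left side is increasing for $y\ge4$. At $y=4$ and $\beta=1/3$ it equals $8/3-\sqrt{8/3}>1$. So $y<4$ for large $t$, and $v\le7g\le7/\lambda$.
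\end{proof}

\subsection{Download Time vs.\ Reliability}\label{subsec:rel}

Consider two codes $\mathcal C'$ and $\mathcal C$, possibly of different lengths, with loss probabilities $P'$ and $P$. We run them under the same \emph{homogeneous workload}. This means one arrival rate, one distribution for $Y_j$, and one distribution for all the $X_{ij}$, as is appropriate for identical disks and blocks of equal size. The reliability gap between the codes is
\[
\kappa=\sup_{0<p\le1}\frac{P'(p)}{P(p)}\in[1,\infty].
\]
Their speed gap $\gamma$ is the infimum of all $c$ with the following property: under every homogeneous workload, $\mathcal C'$ on disks $c$ times faster has mean response time at most that of $\mathcal C$. If no such $c$ exists, $\gamma=\infty$.

\begin{thm}[Reliability Gap and Speed Gap]\label{thm:rel}
For any two codes, $\kappa\le\gamma\le25\,\kappa$.
\end{thm}

\begin{proof}
Suppose that $\kappa<\infty$, and fix $(t,w)$. All disks of both systems have the same function $q$. By \eqref{eq:stall} and conditioning on $Y$, we have $\Pr(\xi'>x)\le\kappa\Pr(\xi>x)$ for all real $x$. Thus each of $\E[\xi']$, $\E[w+\xi']$ and $\E[(w+\xi')^2]$ is at most $\kappa$ times its counterpart for $\mathcal C$. Then \eqref{eq:Psi} gives $\Psi'(\lambda/\kappa)\le\kappa\Psi(\lambda)$ for every $\lambda$. By Theorems~\ref{thm:upper} and~\ref{thm:lower},
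\[
\frac{T'(\lambda/(25\kappa))}{25\kappa}\le\frac{\Psi'(\lambda/(25\kappa))}{25\kappa}\le\frac{\Psi(\lambda/25)}{25}\le T(\lambda).
\]
This proves $\gamma\le25\kappa$.

Conversely, let $c$ have the stated property. Take $Y=0$, and let $X_{ij}$ be $1$ with probability $p$ and $0$ otherwise. The mean response time of $\mathcal C'$ on the faster disks is at least $\E[V']/c=P'(p)/c$. By \eqref{eq:sm}, that of $\mathcal C$ tends to $\E[V]=P(p)$ as $\lambda\to0$. Hence $c\ge P'(p)/P(p)$ for every $p$.
\end{proof}

No relation between the recovery sets of the two codes is assumed. In particular, if $P'(p)\le P(p)$ for all $p$, then $\kappa=1$, and a speed-up of $25$ suffices under every homogeneous workload.

\section{Heavy-tailed Service Time}\label{sec:pareto}

We now evaluate the bounds for the Pareto distribution simulated in \cite{JLS}. Throughout this section, $Y=0$ and $\Pr(X_{ij}>x)=x^{-\alpha}$ for $x\ge1$.

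For an $(n,k)$ MDS code, put $d=n-k+1$ and $\nu=n/d\ge1$. Then $P(p)$ is the probability of at least $d$ failures, and
\begin{equation}\label{eq:binom}
P(p)\le(e\nu p)^d,\qquad P(p)\ge(\nu p/4)^d\ \ \text{if }p\le1/\nu,\qquad P(1/\nu)\ge1/2 .
\end{equation}
The first inequality is the union bound. For the second, form $d$ disjoint groups of $\lfloor\nu\rfloor\ge\nu/2$ disks. Each group contains a failure with probability at least $1-e^{-\nu p/2}\ge\nu p/4$. The third holds because the mean of a binomial distribution is a median whenever it is an integer \cite{KB}.

\subsection{Download Time vs.\ Storage Space with a Finite Mean}

\begin{thm}[Mean Response Time with Pareto Service]\label{thm:pareto}
Fix $\alpha>1$ and $\lambda>0$ with $\lambda\E[X_{ij}]<1$. For any code, let $\theta$ be the least $u\ge1$ with $\E[(V^2-u^2)^+]\le u$, and let $\theta=\infty$ if $\E[V^2]=\infty$. Then $T(\lambda)\asymp\theta$. For an $(n,k)$ MDS code, $T(\lambda)=\infty$ if $\alpha d\le2$, and otherwise
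\[
T(\lambda)\asymp(n/d)^{d/(\alpha d-1)} .
\]
Here $\asymp$ denotes equality up to positive factors that depend only on $\alpha$ and $\lambda$.
\end{thm}

\begin{proof}
If $T=T(\lambda)$ is finite, then \eqref{eq:second} and $T\ge1$ give $\theta\le\max(6,3a)\,T$.

For the reverse inequality, assume $\theta<\infty$ and take $w=(\E[X_{ij}]+a)/2$. By Lemma~\ref{lem:ruin}, $q(0)$ is the probability that a random walk from $0$ with steps $X_{ij}-w$ exceeds $t-w$ before it returns to $(-\infty,0]$. We use the following theorem \cite{Asmussen,FZ}. If i.i.d.\ steps have a finite negative mean and a regularly varying right tail, then the probability of exceeding $y$ before returning to $(-\infty,0]$ is asymptotic, as $y\to\infty$, to a constant times the probability that one step exceeds $y$. So there is a $K\ge1$, depending only on $\alpha$ and $\lambda$, such that $q(0)\le(K/t)^\alpha$ for all $t\ge w$.

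Take $t=C\theta$ with $C\ge\max(2K,w)$. Then $q(x)\le\Pr(X_{ij}>t/K)$ for all $x\ge0$, and so $\Pr(\xi>x)\le\Pr(V>t/K)$ by \eqref{eq:stall}. We use this bound for $x\le t$, and $\xi\le V$ for $x>t$. The definition of $\theta$ gives $\Pr(V>y)\le2\theta/y^2$ for $y\ge2\theta$. Therefore
\begin{align*}
\E[\xi]&\le t\Pr(V>t/K)+\E[(V-t)^+]\le2(K^2+1)/C,\\
\E[\xi^2]&\le t^2\Pr(V>t/K)+\E[(V^2-t^2)^+]\le(2K^2+1)\,\theta .
\end{align*}
Choose $C$ so large that $2(K^2+1)/C\le(a-w)/2$. Theorem~\ref{thm:upper} then bounds $T(\lambda)$ by a constant times $\theta$.

It remains to evaluate $\theta$ for an MDS code. For $u\ge\nu^{1/\alpha}$, apply \eqref{eq:binom} to
\[
\E[(V^2-u^2)^+]=\int_u^\infty2x\,P(x^{-\alpha})\,dx .
\]
The integral is infinite if $\alpha d\le2$. Otherwise it lies between $(\nu/4)^d$ and $(e\nu)^d$ times $2u^{2-\alpha d}/(\alpha d-2)$. Put $\theta_*=\nu^{d/(\alpha d-1)}\ge\nu^{1/\alpha}$. Since $d$ is an integer greater than $2/\alpha$, there are $c_1,c_2>0$ depending only on $\alpha$ such that
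\[
(c_1\theta_*/u)^{\alpha d-1}\le\frac{\E[(V^2-u^2)^+]}{u}\le(c_2\theta_*/u)^{\alpha d-1},\qquad u\ge\nu^{1/\alpha}.
\]
The upper estimate gives $\theta\le\max(1,c_2)\theta_*$. Next, $\Pr(V>\nu^{1/\alpha})\ge1/2$ gives $\nu^{2/\alpha}\le\theta^2+2\theta\le3\theta^2$. So the lower estimate applies at $u=\sqrt3\,\theta$, where the middle ratio is at most $1$. Hence $\sqrt3\,\theta\ge c_1\theta_*$.
\end{proof}

Theorem~\ref{thm:pareto} tells us how much redundancy is needed before it pays to spread a file over many disks. As in \cite{JLS}, let the read time be proportional to the block size $1/k$. Keep the per-disk load fixed below one, keep the number $d-1$ of parity disks fixed with $\alpha d>2$, and let $n$ grow. The mean download time is then of order
\[
n^{\,d/(\alpha d-1)-1},
\]
which tends to zero if and only if $d>1/(\alpha-1)$. For the value $\alpha=1.1$ quoted in \cite{JLS}, it grows like $n^{2/3}$ with one parity disk, is of constant order with nine, and tends to zero with ten. This threshold is caused by queueing. A lone request takes mean time $O(n^{1/\alpha-1})$, which tends to zero for every $d$.

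\subsection{Throughput vs.\ Storage Space with an Infinite Mean}

When $\alpha<1$, no disk is stable on its own at any arrival rate. Cancellation can still stabilize the coded system.

\begin{thm}[Stability Threshold with Pareto Service]\label{thm:inf}
Fix $0<\alpha<1$. For an $(n,k)$ MDS code, $\lambda^*=0$ if $\alpha d\le1$. Otherwise
\[
\lambda^*\asymp(n/d)^{-\frac{(1-\alpha)d}{\alpha(d-1)}},
\]
up to positive factors that depend only on $\alpha$.
\end{thm}

\begin{proof}
If $\alpha d\le1$, then $\E[V]=\infty$ by \eqref{eq:binom}, and no rate is stable by Lemma~\ref{lem:conv}. So let $\alpha d>1$, which implies $d\ge2$. Put $u_*=\nu^{d/(\alpha(d-1))}\ge1$, so that $\nu^du_*^{1-\alpha d}=u_*^{1-\alpha}$. By Corollary~\ref{cor:stab}, it suffices to show that $v\asymp u_*^{1-\alpha}$. Below, $X$ and $S$ refer to a single disk.

For the upper bound on $v$, let $C^\alpha=e/(1-\alpha)$ and $t=Cu_*$. Take $w=\E[\min(X,t)]$, which is less than $t$ and at most $t^{1-\alpha}/(1-\alpha)$. In the walk of Lemma~\ref{lem:ruin} with $x=0$, replace each $X_m$ by $\min(X_m,t)$, and stop when the walk is first outside $(w,t)$. This gives a nonnegative martingale with mean $w$. It reaches $[t,\infty)$ whenever the original walk exits upward, so $q(0)\le w/t$. Together with $q(x)\le x^{-\alpha}$, this gives $q(x)\le\max(t,x)^{-\alpha}/(1-\alpha)$. By \eqref{eq:stall} and \eqref{eq:binom},
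\[
\E[\xi]\le(C^\alpha\nu)^d\,t^{1-\alpha d}\,\frac{\alpha d}{\alpha d-1}=\frac{\alpha d}{\alpha d-1}\,C\,u_*^{1-\alpha}.
\]
The ratio $\alpha d/(\alpha d-1)$ is bounded over the integers $d>1/\alpha$. Hence $v=O(u_*^{1-\alpha})$.

For the lower bound, first note that $v\ge1$. Indeed, if $w<1$, then $X\ge1$ forces $S=w$, and so $\xi\ge1-w$. Now let $\varepsilon^\alpha=1/16$ and $u=\varepsilon u_*$. If $u<1$, then $v\ge1\ge u^{1-\alpha}$ and we are done. So let $u\ge1$. It is enough to bound $\E[\xi]$ from below for pairs $(t,w)$ with $w\le u^{1-\alpha}/2$. For such a pair, \eqref{eq:work} gives
\[
u\Pr(X>u)\Pr(S>u)\le w,
\]
so $\Pr(S\le u)\ge1/2$. For $x\le u$ it follows that $q(x)\ge\frac12\Pr(X>2u)\ge u^{-\alpha}/4$. Hence $\E[\xi]\ge u\,P(u^{-\alpha}/4)$. If $u^{-\alpha}/4\ge1/\nu$, then \eqref{eq:binom} gives $\E[\xi]\ge u/2\ge u^{1-\alpha}/2$. Otherwise it gives
\[
\E[\xi]\ge u\,(\nu u^{-\alpha}/16)^d=\varepsilon\,u_*^{1-\alpha}.
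\]
In every case, $w+\E[\xi]$ is at least a constant times $u_*^{1-\alpha}$.
\end{proof}

\begin{rem}\label{rem:gap}
Fix $\alpha<1$ and $d>1/\alpha$, and let $n$ grow. The split-merge bound can be finite only for rates $O(n^{-1/\alpha})$. The bound that ignores cancellation is never finite. The lower bound of \cite{JSW} remains finite up to a rate that tends to $1$. The exponent in Theorem~\ref{thm:inf} lies strictly between $-1/\alpha$ and $0$, so the true threshold differs from the first and the last of these by powers of $n$.
\end{rem}

\section{Concluding Remarks}\label{sec:concl}

\subsection{Major Implications}

In the model of Definition~\ref{def:system}, the mean download time separates into a coding part and a queueing part, up to a factor of $25$ in disk speed. The coding part is the loss probability $P$. The queueing part is a ruin probability $q_i(x)$ for each disk, which plays the role of its failure probability. Thus bounds on the erasure performance of a code translate into bounds on its download time and its stability threshold. On identical disks with equal block sizes, designing a code for reliability at all failure probabilities and designing it for speed under all workloads are the same problem, up to that factor. For MDS codes with independent Pareto read times, we obtained the order of the download time when $\alpha>1$ and each disk is stable alone, and the order of the stability threshold when $\alpha<1$.

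\subsection{Future Perspectives}

We have not optimized the constants $25$ and $7$, and we do not know their best values. The exact stability threshold, and the download time close to it, are not determined by our bounds. The proofs use that every request visits every disk, so that jobs leave in order. Systems in which different requests use different sets of disks need another argument. So do policies that cancel a read before the file is decodable, to which our lower bound does not apply. Finally, Lemma~\ref{lem:var} relies on the independence of the single-disk queues. It would be useful to have a version in which a random file size multiplies all the read times of a request.

\begin{thebibliography}{99}

\bibitem{JLS} G.~Joshi, Y.~Liu, and E.~Soljanin, ``On the delay-storage trade-off in content download from coded distributed storage systems,'' \emph{IEEE J.\ Sel.\ Areas Commun.}, vol.~32, no.~5, 2014. arXiv:1305.3945.

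\bibitem{NT} R.~Nelson and A.~Tantawi, ``Approximate analysis of fork/join synchronization in parallel queues,'' \emph{IEEE Trans.\ Comput.}, vol.~37, no.~6, 1988.

\bibitem{BMS} F.~Baccelli, A.~M. Makowski, and A.~Shwartz, ``The fork-join queue and related systems with synchronization constraints: stochastic ordering and computable bounds,'' \emph{Adv.\ Appl.\ Probab.}, vol.~21, no.~3, 1989.

\bibitem{JSW} G.~Joshi, E.~Soljanin, and G.~Wornell, ``Efficient redundancy techniques for latency reduction in cloud systems,'' \emph{ACM Trans.\ Model.\ Perform.\ Eval.\ Comput.\ Syst.}, vol.~2, no.~2, 2017.

\bibitem{FJ} M.~Fidler and Y.~Jiang, ``Non-asymptotic delay bounds for $(k,l)$ fork-join systems and multi-stage fork-join networks,'' arXiv:1512.08354, 2015.

\bibitem{WLSZ} H.~Wang, J.~Li, Z.~Shen, and Y.~Zhou, ``Approximations and bounds for $(n,k)$ fork-join queues: a linear transformation approach,'' arXiv:1707.08860, 2017.

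\bibitem{AL} V.~Aggarwal and T.~Lan, ``Modeling and optimization of latency in erasure-coded storage systems,'' \emph{Found.\ Trends Commun.\ Inf.\ Theory}, vol.~18, no.~3, 2021.

\bibitem{BPC} A.~Badita, P.~Parag, and J.-F. Chamberland, ``Latency analysis for distributed coded storage systems,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~65, 2019.

\bibitem{AKSS} M.~F. Akta\c{s}, S.~Kadhe, E.~Soljanin, and A.~Sprintson, ``Download time analysis for distributed storage codes with locality and availability,'' \emph{IEEE Trans.\ Commun.}, vol.~69, 2021.

\bibitem{GIP} C.~Gao, S.~Iravani, and O.~Perry, ``Stability of fork-join systems with redundancy and heterogeneous servers,'' arXiv:2609.09237, 2026.

\bibitem{BF} F.~Baccelli and S.~Foss, ``On the saturation rule for the stability of queues,'' \emph{J.\ Appl.\ Probab.}, vol.~32, 1995.

\bibitem{RBB} Y.~Raaijmakers, S.~Borst, and O.~Boxma, ``Fork-join and redundancy systems with heavy-tailed job sizes,'' arXiv:2105.13738, 2021.

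\bibitem{SVZ} D.~Schol, M.~Vlasiou, and B.~Zwart, ``Maximum waiting time in heavy-tailed fork-join queues,'' arXiv:2211.02313, 2022.

\bibitem{BP} R.~E. Barlow and F.~Proschan, \emph{Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston, 1975.

\bibitem{Daley} D.~J. Daley, ``Single-server queueing systems with uniformly limited queueing time,'' \emph{J.\ Austral.\ Math.\ Soc.}, vol.~4, 1964.

\bibitem{Siegmund} D.~Siegmund, ``The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes,'' \emph{Ann.\ Probab.}, vol.~4, 1976.

\bibitem{Loynes} R.~M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' \emph{Proc.\ Cambridge Philos.\ Soc.}, vol.~58, 1962.

\bibitem{Kingman} J.~F.~C. Kingman, ``Some inequalities for the queue GI/G/1,'' \emph{Biometrika}, vol.~49, 1962.

\bibitem{GHHS} I.~Grosof, Y.~Hong, M.~Harchol-Balter, and A.~Scheller-Wolf, ``The RESET and MARC techniques, with application to multiserver-job analysis,'' \emph{Perform.\ Eval.}, vol.~162, 2023.

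\bibitem{Wits} H.~S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J.\ Appl.\ Math.}, vol.~28, 1975.

\bibitem{KB} R.~Kaas and J.~M. Buhrman, ``Mean, median and mode in binomial distributions,'' \emph{Statist.\ Neerlandica}, vol.~34, 1980.

\bibitem{Asmussen} S.~Asmussen, ``Subexponential asymptotics for stochastic processes: extremal behavior, stationary distributions and first passage probabilities,'' \emph{Ann.\ Appl.\ Probab.}, vol.~8, 1998.

\bibitem{FZ} S.~Foss and S.~Zachary, ``The maximum on a random time interval of a random walk with long-tailed increments and negative drift,'' \emph{Ann.\ Appl.\ Probab.}, vol.~13, 2003.

\end{thebibliography}

\end{document}
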